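# A short proof of the KKT limit-point theorem for semi-infinite programming under bounded multipliers or MFCQ

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main convergence theorem for the iterative method of Wu, Li, Qi and Zhou for smooth semi-infinite programming (SIP) with a compact index set. Every limit point of the method is a Fritz John point. It is a KKT point if the multiplier sums are bounded along some subsequence converging to it, which the original proof assumes tacitly, or if it satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ). A linear example shows that the KKT assertion is false without an additional hypothesis. The proof uses one fixed compact convex set and the upper limit of one real sequence. It needs neither measures nor limits of active indices.

*Keywords:* Semi-infinite programming; KKT system; Adaptive discretization; Convex hull

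## 1. Introduction

This note concerns the SIP problem

$$
\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\quad t\in T. \tag{1}
$$

Here $T\subset\mathbb R^m$ is nonempty and compact, and $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^{n+m}\to\mathbb R$ are of class $C^1$. We write $\mathcal F$ for the feasible set and $T(x)=\{t\in T: g(x,t)=0\}$ for the active set at $x$.

A point $x^*$ is a *KKT point* of problem (1) if there are an integer $0\le p\le n$, indices $t_i^*\in T$ with linearly independent gradients $\nabla_xg(x^*,t_i^*)$, and numbers $u_i^*$ such that

$$
\begin{aligned}
&\nabla f(x^*)+\sum_{i=1}^p u_i^*\nabla_xg(x^*,t_i^*)=0,\\
&u_i^*>0,\quad g(x^*,t_i^*)=0,\quad i=1,\dots,p,\\
&g(x^*,t)\le0,\quad \forall t\in T.
\end{aligned}\tag{2}
$$

It is a *Fritz John point* if it is feasible and zero is a convex combination of $\nabla f(x^*)$ and finitely many gradients $\nabla_xg(x^*,t)$ with $t\in T(x^*)$.

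The cutting-plane methods of Cheney and Goldstein [3] and Kelley [6], and the method of Blankenship and Falk [2], solve a finite relaxation and then add a most violated constraint. Wu, Li, Qi and Zhou [10] ask only for a KKT point of each relaxation. Their main result [10, Theorem 2.1] states that every limit point of the iterates solves system (2). Its proof regards the multipliers as measures on $T$ and passes to a weak limit. That step requires a bound on the multipliers which is missing from the statement. The proof also ends with a measure that is not shown to have finite support, so a further argument is needed to reach system (2).

Related results are known by other routes. Gonzaga and Polak [4] analyse outer approximation methods through optimality functions. Seidel and Küfer [9, Theorem 3.6] treat a variant of the method under MFCQ and the reduction ansatz, by grouping the multipliers around the finitely many active indices of the limit. The closest recent work is that of Bigi and Tomassini [1, Proposition 7 and Theorem 9]. In a more general nonsmooth setting, they obtain stationarity under bounded multipliers or a constraint qualification, using Kuratowski limits of index sets and generalized gradients.

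The contribution of this note is a shorter argument. We divide the finite KKT system by the sum of its multipliers and observe that the result is close to a fixed compact convex set. The Fritz John conditions follow at once, with an explicit coefficient of $\nabla f(x^*)$. Either bounded multipliers or MFCQ makes this coefficient positive.

The ingredients are classical. The feasibility estimate is the cutting-plane argument of refs. [2,3,6]. Compact convex hulls of gradients go back to John [5], and the use of function values as an additional coordinate appears in the work of Polak [7].

Section 2 recalls the algorithm and proves the theorem. Section 3 shows by examples why an additional hypothesis is needed. Section 4 concludes with a comparison of the proofs.

## 2. The algorithm and its convergence

For a finite set $T_k\subset T$, the relaxation

$$
\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\quad t\in T_k \tag{3}
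$$

has the KKT system

$$
\begin{aligned}
&\nabla f(x)+\sum_{t\in T_k}u_t\nabla_xg(x,t)=0,\\
&u_t\ge0,\quad g(x,t)\le0,\quad u_t\,g(x,t)=0,\quad t\in T_k.
\end{aligned}\tag{4}
$$

**ALGORITHM 2.1** (Wu, Li, Qi and Zhou [10])

*Initial.* Choose a finite set $T_0\subset T$ for which problem (3) is feasible, and put $k=0$.

*Step 1.* Find a solution $(x^k,u^k)$ of system (4).

*Step 2.* Find a maximizer $t_k$ of $g(x^k,\cdot)$ over $T$.

*Step 3.* If $g(x^k,t_k)\le0$, stop. Otherwise put $T_{k+1}=T_k\cup\{t_k\}$, increase $k$ by one and return to Step 1.

Suppose that the algorithm generates an infinite sequence with a limit point $x^*$. Fix an infinite set $N$ of iteration numbers along which $x^k\to x^*$, and put

$$
M_k=\sum_{t\in T_k}u_t^k.
$$

Either of the following conditions will suffice.

**CONDITION C1** $\ \liminf_{k\in N}M_k<\infty$.

**CONDITION C2** (MFCQ) Some $\xi\in\mathbb R^n$ satisfies $\xi^T\nabla_xg(x^*,t)<0$ for all $t\in T(x^*)$.

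The proof in ref. [10] starts by assuming that the measures $\mu_k=\sum_{t\in T_k}u_t^k\delta_t$, where $\delta_t$ is the unit mass at $t$, converge weakly along such a subsequence. Then $M_k=\int 1\,d\mu_k$ converges along it too. Hence Condition C1 covers every case to which that proof applies. Condition C2 is, after scaling $\xi$, the qualification called sMFCQ in ref. [10, section 4].

Our only tool is Carathéodory's theorem [8, section 17]. We include its standard proof.

**LEMMA 2.1** *Let $A\subset\mathbb R^d$.*

(i) *Every nonnegative combination of elements of $A$ is a positive combination, possibly empty, of linearly independent elements of $A$.*

(ii) *If $A$ is compact, so is its convex hull $\operatorname{conv}A$.*

*Proof* (i) Take a nonnegative representation $\sum u_ia_i$ with the fewest terms, so that every $u_i>0$. If the $a_i$ are dependent, then $\sum c_ia_i=0$ with some $c_i>0$. Replacing $u_i$ by $u_i-\theta c_i$, where $\theta=\min\{u_i/c_i:c_i>0\}$, removes a term. This is a contradiction.

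(ii) By (i) applied to $A\times\{1\}$, every point of $\operatorname{conv}A$ is a convex combination of at most $d+1$ points of $A$. So $\operatorname{conv}A$ is a continuous image of the product of $A^{d+1}$ and a simplex. ■

**THEOREM 2.1** *Every limit point $x^*$ of an infinite sequence $\{x^k\}$ generated by Algorithm 2.1 is a Fritz John point of problem (1). If Condition C1 or Condition C2 holds, then $x^*$ is a KKT point in the sense of system (2).*

*Proof* All limits are taken along $N$. Put

$$
a(x,t)=\big(\nabla_xg(x,t),\,g(x,t)\big),\qquad
K=\operatorname{conv}\{a(x^*,t):t\in T\},\qquad
\varepsilon_k=\max_{t\in T}\|a(x^k,t)-a(x^*,t)\|.
$$

The set $K$ is compact by Lemma 2.1(ii), and $\varepsilon_k\to0$ because $a$ is uniformly continuous on compact sets.

All iterates after $x^k$ satisfy the constraint with index $t_k$, so $g(x^*,t_k)\le0$. Hence

$$
g(x^k,t)\le g(x^k,t_k)\le g(x^*,t_k)+\varepsilon_k\le\varepsilon_k,\qquad\forall t\in T, \tag{5}
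$$

and in the limit $x^*\in\mathcal F$.

If $\nabla f(x^*)=0$, both assertions hold, with $p=0$. Otherwise system (4) shows that $M_k>0$ for large $k\in N$, and that

$$
\Big(-\frac{\nabla f(x^k)}{M_k},\,0\Big)=\sum_{t\in T_k}\frac{u_t^k}{M_k}\,a(x^k,t). \tag{6}
$$

The right-hand side is a convex combination, so it lies within $\varepsilon_k$ of $K$. Since $K$ is bounded and $\nabla f(x^*)\neq0$, the number $\lambda=\limsup_{k\in N}1/M_k\ge0$ is finite. Since $K$ is closed, $(-\lambda\nabla f(x^*),0)\in K$. Thus there are finitely many $s_i\in T$ and $w_i>0$, with $\sum_i w_i=1$, such that

$$
\lambda\nabla f(x^*)+\sum_i w_i\nabla_xg(x^*,s_i)=0,\qquad \sum_i w_i\,g(x^*,s_i)=0. \tag{7}
$$

As $x^*$ is feasible, the second equality forces every $s_i$ to be active. The first, divided by $1+\lambda$, then shows that $x^*$ is a Fritz John point.

Under Condition C1, $\lambda>0$ by definition. Under Condition C2, the sum in the first equality of (7) has a negative inner product with $\xi$, so again $\lambda>0$. Therefore $-\nabla f(x^*)$ is a positive combination of active gradients, and Lemma 2.1(i) gives system (2). ■

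## 3. The need for an additional hypothesis

The first example shows that Theorem 2.1 of ref. [10], read literally with no condition on the multipliers or on the limit point, is false.

**Example 3.1** Let $n=m=1$ and

$$
f(x)=-x,\qquad g(x,t)=2tx-t^2,\qquad T=[0,1],\qquad T_0=\{1\}.
$$

Suppose that $\tau=\min T_k>0$. The constraints of problem (3) reduce to $x\le\tau/2$. System (4) has the unique solution $x^k=\tau/2$, with $u^k_\tau=1/(2\tau)$ and all other multipliers zero. Since $g(x,t)=x^2-(t-x)^2$, Step 2 returns $t_k=\tau/2$, and $g(x^k,t_k)>0$. By induction, the algorithm never stops and

$$
x^k=2^{-k-1}\to0,\qquad M_k=2^{k-1}\to\infty.
$$

We have $T(0)=\{0\}$, $\nabla_xg(0,0)=0$ and $\nabla f(0)=-1$, so the limit is not a KKT point. This happens although every $x^k$ is the unique solution of a linear program and has a single active constraint, with nonzero gradient.

Nor can Condition C2 be replaced by an arbitrary constraint qualification.

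**Example 3.2** Keep $T$ and $T_0$, and let $n=2$ and

$$
f(x)=-x_1,\qquad g(x,t)=2tx_1^2-t^2-x_2^2.
$$

The first equation of system (4) reads $4x_1\sum_t tu_t=1$ and $x_2\sum_t u_t=0$. Hence $x_1>0$ and $x_2=0$. The computation in Example 3.1, with $x_1^2$ in place of $x$, gives $x^k=(2^{-(k+1)/2},0)\to0$. Again $T(0)=\{0\}$, $\nabla_xg(0,0)=0$ and $\nabla f(0)\ne0$, so the limit is not a KKT point.

However, $g(x,t)\le x_1^4-x_2^2$, so $\mathcal F$ contains $\{x:|x_2|\ge x_1^2\}$. The tangent cone of $\mathcal F$ at the origin is therefore $\mathbb R^2$, which is also the linearized cone. Thus Abadie's constraint qualification holds at the limit.

## 4. Conclusions

We have proved the theorem of Wu, Li, Qi and Zhou under the multiplier bound implicit in its original proof, and also under MFCQ. The conclusion is the full system (2), with at most $n$ positive multipliers and linearly independent gradients. Without either condition, limit points are still Fritz John points but need not be KKT points.

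Compared with ref. [10], the proof dispenses with weak compactness of measures, convergence of integrals and a convergent subsequence of the maximizers $t_k$. Compared with ref. [9], it needs no reduction ansatz, no matching of active indices and no separate lemma bounding the multipliers. Even when specialized to smooth data, the argument of ref. [1] selects $n+1$ active indices and weights at every iterate, extracts a common convergent subsequence, and passes to the limit separately for bounded and unbounded multipliers. Here Carathéodory's theorem is applied only at $x^*$, and the single identity (6) yields stationarity and complementarity in both cases.
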